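# Measuring the size of a geometric community in scale-free random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bet, Michielan and Stegehuis plant a geometric community of $k$ vertices in a power-law random graph with exponent $\tau\in(2,3)$ and known weights, and they propose an estimator of $k$. We ask how small the error of any such estimator can be. A positive fraction of the community is isolated, which suggests that an error of order $\sqrt k$ is unavoidable. We prove that $\sqrt k$ is indeed the minimax rate for the soft connection rule, in every dimension. For the threshold rule on the circle we find a phase transition: the minimax rate is $\sqrt k$ if $\tau>5/2$, but $k^{\tau-2}/\log k$ if $\tau<5/2$. The faster rate is attained in near-linear time by a shortest-path computation, however slowly $k$ grows. It is lost when the weights are not observed. The matching lower bound rests on a Cramér–Rao inequality for polytopes.

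## 1 Introduction

Large networks tend to have very uneven degrees and many triangles. The inhomogeneous random graph [10] accounts for the degrees by giving each vertex a weight. The geometric inhomogeneous random graph (GIRG) [9] accounts for the triangles as well, by giving each vertex a position on a torus. Bet, Michielan and Stegehuis [5] combine the two. In their model only $k$ of the $n$ vertices have positions, and these vertices form a geometric community inside an otherwise non-geometric network.

They show that weighted triangles detect this community and identify its heaviest members. For $k\gg(n\log n)^{(\tau-1)/(2\tau-1)}$, they then estimate $k$ from the $j$-th largest identified weight. With independent weights, this estimator has relative fluctuations of order $j^{-1/2}$. It is therefore consistent only if $j$ grows, and its error is much larger than $\sqrt k$ when $j=o(k)$.

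There is an apparent limit to any improvement. A positive fraction of the community has no edges at all, and the number of these invisible members is random. One cannot hope to count them with an error below $\sqrt k$. However, $k$ plays a second role in the model: it is the volume of the torus, in the units set by the connection rule. This leads to the question of this paper.

> *Can the size of a geometric community be measured more accurately than its members can be counted?*

The answer depends on the connection rule, on the degree exponent, and on whether the weights are known. We prove the following.

- **Counting.** A triangle count estimates $k$ with error of order $\sqrt k$ whenever $k\to\infty$. This is optimal for the soft connection rule, in every dimension.
- **Measuring.** For the threshold rule on the circle, a shortest-path estimator has error of order $k^{\tau-2}/\log k$. For $\tau=2.1$, for example, the error is $o(k^{0.1})$.
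- **A phase transition.** On the circle, the better of these two estimators is optimal for every $\tau\ne5/2$, including the logarithm.
- **The role of the weights.** No estimator that sees only the graph beats $\sqrt k$. So for this problem the degrees are not a substitute for the weights.

### 1.1 Related literature

The closest work is [5], whose statistic goes back to [17]. The detection of a small dense community is studied in [2] for Erdős–Rényi graphs and in [7] for inhomogeneous graphs. The recent papers [8, 18] consider the detection of a high-dimensional geometric subgraph in a homogeneous background. In [4], communities are recovered in a heavy-tailed spatial graph with observed positions. We know of no earlier minimax result for the size of a planted geometric community.

Graph distances have been used to estimate latent distances in homogeneous random geometric graphs with growing degrees [1, 11]. In particular, [11] exploits the fact that a nearly taut path reveals the distance between its endpoints. Our graph has bounded average degree, and the taut paths come from the hubs. Edge costs depending on the product of the endpoint weights are studied in [12], where the question is the order of growth of the cost. We need the additive error instead. We build our paths by the recursive bridging that Biskup [6] used for long-range percolation.

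Our lower bound uses an inequality for polytopes (Proposition A.1) that combines two known ideas. Ball, Barthe and Naor [3] bound the Fisher information of a marginal by choosing a vector field. Laddha, Lee and Vempala [13] use the fact that the Hessian of the logarithmic barrier varies slowly in Frobenius norm.

### 1.2 Structure of the paper

Section 2 sets up the estimation problem. Section 3 contains the estimators and the theorems, and Section 4 comments on them. The three theorems are proved in Sections 5, 6 and 7. Appendix A proves the inequality for polytopes.

**Notation.** The letters $c$ and $C$ denote positive constants that depend only on the model parameters and may change from line to line. We write $d_{\rm TV}$ for the total variation distance, and w.h.p. for "with probability tending to one".

## 2 Model

Fix $\tau\in(2,3)$, $d\ge1$, $\gamma\in(1,\infty]$, $\mu>0$ and $q\in(0,1)$. These parameters are known. In [5], $\mu$ and $q$ take particular values, which play no role here.

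**Vertices.** The vertices $i\in V=[n]$ have independent weights, distributed as a random variable $w$ with $\mathbb P(w>x)=x^{1-\tau}$ for $x\ge1$. This is the i.i.d. version of the power-law assumptions of [5]. We call a vertex *light* if its weight is at most $2$, and we write
$$\ell_{ij}=w_iw_j/\mu .$$
The community $V_C$ is a uniformly chosen set of $k$ vertices. Following [5], its members are called type-B and the other vertices type-A. The type-B vertices have independent uniform positions $x_i$ on the torus $[0,1)^d$, equipped with the maximum norm.

**Edges.** Given these variables, the edges of the graph $G$ are independent, with probabilities
$$p_{ij}=q\min\Big(\frac{\ell_{ij}}{n},1\Big)\qquad\text{if $i$ or $j$ is type-A},\tag{2.1}$$
$$p_{ij}=q\min\Big(\frac{\ell_{ij}}{k\|x_i-x_j\|^d},1\Big)^{\gamma}\qquad\text{if both are type-B}.\tag{2.2}$$
The rule (2.2) is *soft* if $\gamma<\infty$. For $\gamma=\infty$ it is the *threshold* rule: $p_{ij}=q$ if $k\|x_i-x_j\|^d\le\ell_{ij}$, and $p_{ij}=0$ otherwise. We write $\mathbb P_k$ for this model.

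**Observations and rates.** An estimator $\hat k$ is a function of $G$ and the weights. It sees neither $V_C$ nor the positions. We say that $\hat k$ *attains the rate* $r_k$ if $(\hat k-k)/r_k$ is bounded in probability along every sequence with $k\to\infty$ and $n\ge k$.

We say that $r_k$ *cannot be beaten* if, for all sequences $x_N=o(r_N)$ and $n\ge4N$, every sequence of estimators satisfies
$$\min_{N\le k\le N+\sqrt N}\mathbb P_k\big(|\hat k-k|\le x_N\big)\longrightarrow0\qquad(N\to\infty).$$
A rate that is attained and cannot be beaten is the *minimax rate*.

**Size and volume.** In the proofs we separate the two roles of $k$. Let $\mathbb P_{j,L}$ be the model with $j$ community vertices and with a real number $L$ in place of $k$ in (2.2). Thus $\mathbb P_k=\mathbb P_{k,k}$. Let $Q_{j,L}$ be the law of the graph and the weights under $\mathbb P_{j,L}$.

Since $(2\|x_a-x_b\|)^d$ is uniform on $[0,1]$ and $\gamma>1$, any two type-B vertices $a,b$ satisfy
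$$\int p_{ab}\,\mathrm dx_a\le \frac{Cw_aw_b}{L}\qquad\text{for every }x_b.\tag{2.3}$$
We can apply this repeatedly to the leaves of a spanning tree. It follows that, under $\mathbb P_k$ and for fixed $s$,
$$\mathbb P_k(s\text{ given type-B vertices are light and span a connected graph})=O(k^{1-s}).\tag{2.4}$$

## 3 Main results

### 3.1 Counting

Let $T$ be the number of triangles with three light vertices. This is a truncated form of the weighted triangles of [5, 17]. For $y\in\mathbb R^d$ put $\varphi(\ell,y)=q\min(\ell/\|y\|^d,1)^\gamma$, with the same convention for $\gamma=\infty$. Define
$$\theta=\mathbb E\Big[\mathbf 1_{\{w_1,w_2,w_3\le2\}}\iint\varphi(\ell_{12},y)\,\varphi(\ell_{13},z)\,\varphi(\ell_{23},y-z)\,\mathrm dy\,\mathrm dz\Big]\in(0,\infty),$$
and set $\hat k_\triangle=6T/\theta$.

**Theorem 3.1.** *Let $d\ge1$.*

1. *For every $\gamma\in(1,\infty]$, the estimator $\hat k_\triangle$ attains the rate $\sqrt k$.*
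2. *If $\gamma<\infty$, then the rate $\sqrt k$ cannot be beaten.*
3. *For every $\gamma\in(1,\infty]$, the rate $\sqrt k$ cannot be beaten by estimators that depend on $G$ alone.*

### 3.2 Measuring

Now let $d=1$ and $\gamma=\infty$. This case is the GIRG counterpart of the threshold hyperbolic random graph [9]. Rescale the circle to have length $k$. An edge $ij$ inside the community then certifies that its endpoints are at distance at most $\ell_{ij}$. We use the edges as ropes of known length to measure the circle.

Fix an integer $m>2(\tau-1)/(\tau-2)$. The estimator is computed in four steps.

1. Call a vertex *certified* if its neighborhood contains a clique of $m$ light vertices.
2. Give each edge $ij$ between certified vertices the length $\ell_{ij}$. Let $D$ be the shortest-path distance in the graph formed by these edges.
3. Let $t$ be the largest power of two not exceeding $\max(\hat k_\triangle,1)^{(\tau-2)/8}$. Call the certified vertices with weight in $[t,2t]$ *landmarks*.
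4. Choose any landmark $a$ and return
$$\hat k_D=2\max_{b\text{ landmark}}D(a,b).$$

If there is no landmark, or the maximum is infinite, return $0$.

**Theorem 3.2.** *If $d=1$ and $\gamma=\infty$, then $\hat k_D$ attains the rate $k^{\tau-2}/\log k$.*

### 3.3 Optimality

The lower bound is governed by the truncated moment
$$M_k=\mathbb E\big[\ell_{12}^{3/2}\,\mathbf 1_{\{\ell_{12}\le4k\}}\big].$$

**Theorem 3.3.** *If $d=1$ and $\gamma=\infty$, then the rate $\sqrt k/M_k$ cannot be beaten.*

The product $w_1w_2$ has density $(\tau-1)^2x^{-\tau}\log x$ on $[1,\infty)$. Hence $M_k$ has order $1$ for $\tau>5/2$, order $\log^2k$ for $\tau=5/2$, and order $k^{5/2-\tau}\log k$ for $\tau<5/2$. The three theorems therefore give the following.

**Corollary 3.4.** *For the threshold rule on the circle, the minimax rate for the community size is*
$$r_k=\begin{cases}k^{\tau-2}/\log k,&2<\tau<5/2,\\ \sqrt k,&5/2<\tau<3.\end{cases}$$

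## 4 Discussion

**Where the exponent comes from.** Heuristically, about $k^{3-\tau}\log k$ edges span a constant fraction of the circle. Their slacks, meaning rope length minus distance, are spread over a range of order $k$. The smallest slack is then of order $k^{\tau-2}/\log k$. Theorem 3.2 shows that the rest of a path can be filled in at no greater cost. Theorem 3.3 shows that for $\tau<5/2$ no use of the other edges and non-edges improves this order.

**Computational complexity.** W.h.p. all light vertices have degree $O(\log n)$, by (2.3) and a Chernoff bound, and $G$ has at most $n\log n$ edges. Light triangles and certified vertices can be found by inspecting the neighborhoods of light vertices. The last step is one run of Dijkstra's algorithm. So both estimators take $n(\log n)^{O(1)}$ arithmetic operations.

**What the faster rate needs.** By Theorem 3.1, it needs both the threshold rule and the weights. It also uses the fact that (2.2) contains the exact community size, as it does in [5]. If size and volume were unrelated parameters, Lemma 5.1 below would limit the accuracy for the size to $\sqrt k$.

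**Open cases.** At $\tau=5/2$ our bounds are $\sqrt k/\log^2k$ and $\sqrt k/\log k$, so they do not match. For the threshold rule with $d\ge2$ and known weights we prove only the upper bound $\sqrt k$. For unobserved weights we prove only the lower bound.

## 5 Counting: proof of Theorem 3.1

### 5.1 Light triangles

*Proof of Theorem 3.1(1).* By (2.1) and (2.4), the expected number of light triangles with a type-A vertex is
$$O(n^3\cdot n^{-3}+nk\cdot n^{-2})=O(1).$$
It remains to study the number $T_B$ of light triangles inside $V_C$.

Rescale the torus to volume $k$. Three given type-B vertices form a light triangle with probability $\theta_k/k^2$, where $\theta_k$ is defined like $\theta$ with this torus in place of $\mathbb R^d$. The two integrands agree when $\|y\|,\|z\|\le k^{1/d}/4$. Elsewhere, one of the first two factors is $O(1/k)$, and the product of the other two has integral $O(1)$. Hence $\theta_k=\theta+O(1/k)$, and $\mathbb E T_B=\theta k/6+O(1)$.

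Given $V_C$, disjoint triples are independent. Two intersecting triangles span a connected graph on at most five vertices. So (2.4) gives $\operatorname{Var}T_B=O(k)$, and Chebyshev's inequality finishes the proof. ∎

### 5.2 Changing the number of vertices

For the rest of this section $n\ge4N$, and all sizes and volumes lie in $[N,2N]$. The terms $o(1)$ are uniform as $N\to\infty$.

Put $\pi=\mathbb P(w\le2)$ and $S=\sum_{i\in V_C}w_i$. Let $\chi$ be the function that equals $1$ on $[0,4N\mathbb Ew]$, equals $0$ on $[8N\mathbb Ew,\infty)$, and is linear in between. It is Lipschitz with constant $C/N$. By the law of large numbers, $\chi(S)=1$ w.h.p.

**Lemma 5.1.** *For all $d$ and $\gamma$,*
$$d_{\rm TV}(Q_{k,L},Q_{k',L})\le C|k-k'|/\sqrt N+o(1).$$

*Proof.* Let $f$ be a $[0,1]$-valued function of the observations, and put $I_j=\mathbb E_{j,L}[f\chi(S)]$. Then $I_j=\mathbb E_{j,L}f+o(1)$. So it suffices to prove that $|I_{j+1}-I_j|\le C/\sqrt N$.

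**Part A: changing the type of one vertex.** Let $\mathcal I_v$ be the event that $v$ has no neighbor in $V_C$. Let $F_v$ be its conditional probability given $V_C$, the weights, and the positions of $V_C\setminus\{v\}$. Define
$$Y_v=\mathbf 1_{\mathcal I_v}/F_v,\qquad Z_v=\pi^{-1}\mathbf 1_{\{w_v\le2\}}Y_v .$$
We claim that
$$\mathbb E_{j,L}[f\,\chi(S)\,Z_v]=\mathbb E_{j+1,L}[f\,\chi(S-w_v)\,Z_v],\tag{5.1}$$
where $v$ is uniform in $V\setminus V_C$ on the left and uniform in $V_C$ on the right.

The pair $(V_C\setminus\{v\},v)$ has the same law on both sides. Condition on this pair, on the weights, and on the positions of $V_C\setminus\{v\}$. On $\mathcal I_v$, the graph $G$ equals the graph obtained by deleting all edges between $v$ and $V_C$. This deleted graph is conditionally independent of $\mathcal I_v$, and by (2.1) it has the same conditional law on both sides. Since $Y_v$ has conditional mean one, (5.1) follows.

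Replacing $\chi(S-w_v)$ by $\chi(S)$ in (5.1) costs $O(1/N)$. It thus suffices to show that
$$\mathbb E\big[\chi(S)\,|\bar Z-1|\big]\le C/\sqrt N,\tag{5.2}$$
where $\bar Z$ is the average of $Z_v$ over $V\setminus V_C$, or over $V_C$.

**Part B: concentration.** Assume $\chi(S)>0$. For $p\le q$ we have $1-p\ge e^{-p/(1-q)}$. So (2.1), (2.3) and Jensen's inequality give $F_v\ge c$ for every light $v$.

Given $V_C$ and its weights, the variables $Z_v$ with $v\notin V_C$ are independent, bounded and of mean one. There are at least $2N$ of them, which proves (5.2) for the first average.

For the second average, condition on $V_C$ and all weights. Take light vertices $v\ne v'$ in $V_C$, and condition also on the positions of $V_C\setminus\{v,v'\}$. Let $\mathcal I_v^*$ be the event that $v$ has no neighbor in $V_C\setminus\{v,v'\}$, and let $F_v^*$ be its conditional probability. By (2.3), $F_v^*-F_v\le C/N$. Hence
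$$Y_v\le(1+C/N)\,\mathbf 1_{\mathcal I^*_v}/F^*_v ,$$
and the same holds for $v'$. The events $\mathcal I_v^*$ and $\mathcal I_{v'}^*$ are conditionally independent, so $\mathbb E[Y_vY_{v'}]\le1+C/N$.

Therefore, given $V_C$ and the weights, the sum of $Y_v-1$ over the light vertices of $V_C$ has mean zero and variance $O(N)$. The number of these vertices is binomial with parameters $j+1$ and $\pi$. This proves (5.2). ∎

### 5.3 Changing the volume

**Lemma 5.2.** *Let $L<L'$. If $\gamma<\infty$, then*
$$d_{\rm TV}(Q_{j,L},Q_{j,L'})\le C(L'-L)/\sqrt N+o(1).$$
*For every $\gamma\in(1,\infty]$, the same bound holds for the laws of $G$ alone.*

*Proof.* Put $\varepsilon=(L'-L)/N$. The Kullback–Leibler divergence of a Bernoulli law with parameter $p$ from one with parameter $p'\le q$ is at most
$$\frac{(p-p')^2}{(1-q)\,p'}.\tag{5.3}$$

**Part A: soft rule.** Reveal $V_C$ and the positions. Passing from $L$ to $L'$ multiplies each probability (2.2) by $1+O(\varepsilon)$. By (2.3), these probabilities have expected sum $O(N)$. So the divergence is $O(\varepsilon^2N)$ by (5.3), and Pinsker's inequality gives the bound.

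**Part B: unobserved weights.** Put $\lambda=\sqrt{L'/L}\le\sqrt2$, and let $\nu$ be the law of $w$ conditioned on $w\le\lambda$. Define a model $\mathbb P^{(b)}$ like $\mathbb P_{j,L'}$, with one change. In the community, $b$ uniformly chosen vertices are *marked* and have weight law $\nu$, while the others have the law of $\lambda w$.

Couple $\mathbb P^{(0)}$ with $\mathbb P_{j,L}$ by multiplying the community weights by $\lambda$. The probabilities inside the community are then equal. Those between the community and the rest differ by a factor $1+O(\varepsilon)$ and have expected sum $O(N)$. As in Part A, the two laws of $G$ are at distance $O(\varepsilon\sqrt N)$.

Next, $\lambda w$ has the law of $w$ conditioned on $w>\lambda$. So $\mathbb P_{j,L'}$ is the mixture of the $\mathbb P^{(b)}$ over a binomial $b$ with mean $O(\varepsilon N)$. By Markov's inequality, $b>j/2$ has probability $O(\varepsilon)$. Fix $V_C$ and the type-A weights, and assume that the latter sum to at most $2n\mathbb Ew$, which holds w.h.p. For a $[0,1]$-valued function $f$, put $I^{(b)}=\mathbb E^{(b)}[f(G)\chi(S)]$. It now suffices to show that
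$$|I^{(b+1)}-I^{(b)}|\le C/\sqrt N\qquad\text{for }b\le j/2.\tag{5.4}$$

For each unmarked $v\in V_C$, draw an independent weight $w_v'$ from $\nu$. Then $w'_v\le w_v$. Let $p'_{vi}\le p_{vi}$ be the connection probabilities with $w_v'$ in place of $w_v$. Put $\Lambda_{vi}=p'_{vi}/p_{vi}$ if $vi$ is an edge, and $\Lambda_{vi}=(1-p'_{vi})/(1-p_{vi})$ otherwise. Define
$$Y_v=\prod_{i\ne v}\Lambda_{vi},\qquad Z_v=\pi^{-1}\mathbf 1_{\{w_v\le2\lambda\}}Y_v .$$
Multiplication by $Y_v$ changes the law of $G$ to the law in which $v$ has weight $w_v'$. Hence, for a uniformly chosen unmarked $v$,
$$I^{(b+1)}=\mathbb E^{(b)}[f\,\chi(S-w_v+w_v')\,Z_v]=\mathbb E^{(b)}[f\,\chi(S)\,Z_v]+O(1/N).$$

Given all weights and positions, $\Lambda_{vi}$ has mean one and variance at most $Cp_{vi}$. Moreover, $Y_v$ and $Y_{v'}$ involve only one common pair, namely $vv'$. So, conditionally,
$$\mathbb E Y_v=1,\qquad\mathbb E Y_v^2\le\prod_{i\neq v}(1+Cp_{vi}),\qquad\mathbb E[Y_vY_{v'}]\le1+Cp_{vv'} .$$
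Suppose that $\chi(S)>0$ and $w_v,w_{v'}\le2\lambda$, and average over the positions with (2.3). The last two bounds become $C$ and $1+C/N$. The number of unmarked $v$ with $w_v\le2\lambda$ is binomial with parameters $j-b\ge N/2$ and $\pi$. So the average of $Z_v$ over the unmarked vertices satisfies (5.2), and (5.4) follows. ∎

*Proof of Theorem 3.1(2) and (3).* Let $x_N=o(\sqrt N)$ and fix an integer $s$. Put $k_i=N+i\lceil2x_N+1\rceil$ for $1\le i\le s$. By Lemmas 5.1 and 5.2, the laws of the relevant observations under $\mathbb P_{k_i}$ and $\mathbb P_N$ are at distance $o(1)$.

The events $\{|\hat k-k_i|\le x_N\}$ are disjoint, so one of them has $\mathbb P_N$-probability at most $1/s$. Its $\mathbb P_{k_i}$-probability is then at most $1/s+o(1)$. Since $s$ is arbitrary, both claims follow. ∎

## 6 Shortest paths: proof of Theorem 3.2

In this section $\alpha=\tau-2$, the circle has length $k$, and $\rho$ is the distance along it. The *slack* of a community edge $ij$ is $\ell_{ij}-\rho(i,j)\ge0$.

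By Theorem 3.1, w.h.p. $t$ is one of the at most four powers of two in $[k^{\alpha/8}/4,\,2k^{\alpha/8}]$. By a union bound, we may treat $t$ as deterministic. Put $u=t^2/\mu$.

### 6.1 Certified vertices and landmarks

**Lemma 6.1.** *W.h.p. every certified vertex is type-B. In that case $D\ge\rho$.*

*Proof.* By (2.4), the expected number of light cliques of any fixed size inside $V_C$ is $O(k)$. A $4$-clique with one, two, three or four type-A vertices has respectively $3$, $5$, $6$ or $6$ edges of the form (2.1). So the expected number of light $4$-cliques with a type-A vertex is $O(k/n^2)=o(1)$. Since $m>4$, w.h.p. all light $m$-cliques lie inside $V_C$.

By the choice of $m$, there is a number $\zeta$ with $1/(\tau-1)<\zeta<1-2/m$. W.h.p. all weights are at most $n^\zeta$. The expected number of type-A vertices of weight at most $n^\zeta$ that are joined to all vertices of a light $m$-clique in $V_C$ is
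$$O\big(n\cdot k\cdot n^{(\zeta-1)m}\big)=o(1).$$
The second claim holds because slacks are nonnegative. ∎

To construct paths, it is convenient to use a Poisson process. View the community as the first $k$ terms of an infinite i.i.d. sequence of weighted points, with edges drawn by (2.2). Let $N_1,N_2$ be independent Poisson variables with means $k/2$ and $k$. Let $\Pi$ consist of the first $N_1$ points and $\Pi^+$ of the first $N_1+N_2$. Then $\Pi\subseteq V_C\subseteq\Pi^+$ w.h.p., and $\Pi$ is a Poisson process with intensity $\frac12\,\mathrm dy\,(\tau-1)w^{-\tau}\mathrm dw$.

We use the Mecke formula [14, Chapter 4]. It computes the expected sum over distinct points of a Poisson process by adding those points to the process and integrating against the intensity. Suppose that a property of one or two points added to $\Pi$ fails with probability at most $e^{-k^c}$, uniformly in those points. Applying the formula to $\Pi^+$ shows that w.h.p. the property holds for all vertices, or all pairs, of $V_C$.

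**Lemma 6.2.** *W.h.p. the following hold.*

1. *Every type-B vertex of weight at least $t$ is certified.*
2. *Every type-B vertex with weight in $[t,k^{2/3}]$ has, in each direction along the circle, an edge of slack at most $u$ to a landmark.*
3. *Every arc of length $u/2$ contains a landmark, and $D(a,b)\le C(\rho(a,b)+u)$ for all landmarks $a,b$.*

*Proof.* (1) Take $\lfloor t\rfloor$ consecutive arcs of length $1/\mu$, starting at the given vertex. Points in one such arc are joined to each other, and to the given vertex, with probability $q$. So each arc independently has probability at least $c$ of containing $m$ light points of $\Pi$ that certify the vertex. The failure probability is at most $e^{-ct}$.

By (1) and Lemma 6.1, the landmarks are w.h.p. exactly the type-B vertices with weight in $[t,2t]$.

(2) Let the given vertex have weight $W$. A point of weight $w\in[t,2t]$ is suitable if it lies in the prescribed direction at a distance in $[Ww/\mu-u,\,Ww/\mu]$, and the edge is present. This interval is contained in $[0,k/2]$. The number of suitable points of $\Pi$ is thus Poisson with mean at least $cut^{1-\tau}\ge ct^{3-\tau}$.

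(3) Divide the circle into equal arcs with length between $u/8$ and $u/4$. The number of points of $\Pi$ with weight in $[t,2t]$ in one arc is Poisson with mean at least $ct^{3-\tau}$. So w.h.p. each arc contains a landmark.

For two landmarks at distance at most $u/2$, the number of common neighbors in $\Pi$ with weight in $[t,2t]$ is also Poisson with mean at least $ct^{3-\tau}$. So w.h.p. all such pairs have $D$-distance at most $8u$. Walking from $a$ to $b$ through one landmark in each arc gives the bound. ∎

### 6.2 Long edges with small slack

Fix $\beta$ with $1/2<\beta<\min\{2/3,\,1/(\tau-1)\}$. Fix a power of two $\kappa\le1/8$ with $\kappa^{\alpha/2}\le1/4$. In the rest of this section, $r_j=2^{-j}k$ and $r_*=k^{\alpha/2}$.

For each $j\ge1$ with $r_j\ge r_*$, divide the circle into *cells of level $j$*, each of length $\kappa r_j/4$. Call a pair of such cells *admissible* if all distances between their points lie in $[r_j/4,\,r_j]$.

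**Lemma 6.3.** *For every $\varepsilon>0$ there is $A$ such that the following holds with probability at least $1-\varepsilon-o(1)$. At every level $j$, every admissible pair of cells is joined by an edge whose endpoints have weights in $[r_j^{1-\beta},r_j^\beta]$ and whose slack is at most*
$$s_j=Aj^2\,r_j^\alpha/\log r_j .$$

*Proof.* Fix an admissible pair at level $j$, and write $r=r_j$ and $s=s_j$. Since $j=O(\log k)$ and $r\ge r_*$, we have $s\le r$ for large $k$. Let $J$ be an integer to be chosen. Split $\Pi$ uniformly at random into $Jj$ independent Poisson processes. Let $X$ count the edges of the required kind within one of them.

**Part A: expectation.** Put $\beta'=(1+2\beta)/4$, so that $1/2<\beta'<\beta$. Fix one position in each cell, at distance $\rho$, and give the first a weight $w\in[r^{1/2},r^{\beta'}]$. The slack lies in $[0,s]$ when the second weight lies in
$$[\mu\rho/w,\ \mu(\rho+s)/w].$$
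For large $k$ this interval is contained in $[r^{1-\beta},r^\beta]$. It has probability at least $c\,s\,r^{-\tau}w^{\tau-1}$. Integrating over $w$ and over the two positions gives
$$\mathbb EX\ge\frac{c\,r^2}{(Jj)^2}\,s\,r^{-\tau}\int_{r^{1/2}}^{r^{\beta'}}\frac{\mathrm dw}{w}\ge\frac{cA}{J^2}.$$
Given $J$, we choose $A$ so that $\mathbb EX\ge1$.

**Part B: second moment.** Fix one endpoint and the weight of the other. The positions of the other endpoint that give slack in $[0,s]$ have measure at most $2s$. So the expected number of partners of any given endpoint is at most
$$2s\,r^{(1-\beta)(1-\tau)}\le2Aj^2\,r^{\beta(\tau-1)-1}\le1$$
for large $k$. The Mecke formula now gives $\mathbb EX^2\le(\mathbb EX)^2+3\,\mathbb EX$. Hence $\mathbb P(X>0)\ge1/4$.

The $Jj$ processes and their internal edges are independent. So the probability that some admissible pair has no suitable edge in $\Pi$ is at most
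$$\sum_{j\ge1}(2^{j+2}/\kappa)^2\,(3/4)^{Jj}.$$
This is less than $\varepsilon$ when $J$ is large. ∎

### 6.3 Nearly taut paths

Let $\Delta(r)$ be the maximum of $D(a,b)-\rho(a,b)$ over landmarks $a,b$ with $\rho(a,b)\le r$.

**Proposition 6.4.** *On the events of Lemmas 6.1–6.3 and for large $k$, we have $\Delta(k/2)\le Bk^\alpha/\log k$. Here $B$ depends only on $A$ and the model parameters.*

*Proof.* Let $r=r_j\ge r_*$, and let $a,b$ be landmarks at distance $\rho\in(r/2,r]$. Identify a shortest arc from $a$ to $b$ with $[0,\rho]$. Write $e=\kappa r/4$ for the cell length. Choose one cell inside $[e,3e]$ and one inside $[\rho-3e,\rho-e]$. Since $\kappa\le1/8$, this pair is admissible. Let $hh'$ be the edge given by Lemma 6.3.

The weights of $h$ and $h'$ are at least $r^{1-\beta}\ge k^{\alpha/6}\gg t$ and at most $k^{2/3}$. So both vertices are certified. By Lemma 6.2(2), $h$ has an edge of slack at most $u$ to a landmark $a'$ in the direction of $a$. Likewise, $h'$ has such an edge to a landmark $b'$ in the direction of $b$.

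These two edges span distances at most $2tr^\beta/\mu\le e$. Hence $a,a',h,h',b',b$ lie on the arc in this order, and both $\rho(a,a')$ and $\rho(b',b)$ are at most $\kappa r$. Concatenating the five pieces gives
$$\Delta(r_j)\le\max\big\{\Delta(r_{j+1}),\ 2\Delta(\kappa r_j)+s_j+2u\big\}.\tag{6.1}$$

Put $\delta_j=(kr_j)^{\alpha/2}/\log k$. We show that $\Delta(r_j)\le B\delta_j$ whenever $r_j\ge\kappa r_*$, by induction from small scales to large. Throughout this range, $\delta_j\gg r_*\gg u$.

If $r_j<r_*$, then Lemma 6.2(3) gives $\Delta(r_j)\le Cr_*\le\delta_j$. If $r_j\ge r_*$, then $\log r_j\ge\frac\alpha2\log k$, and so
$$s_j\le CAj^22^{-j\alpha/2}\,\delta_j\le CA\,\delta_j .$$
By the induction hypothesis, $2\Delta(\kappa r_j)\le2\kappa^{\alpha/2}B\delta_j\le B\delta_j/2$. So (6.1) completes the induction with $B=2(CA+1)$. Finally, take $j=1$. ∎

*Proof of Theorem 3.2.* By Lemma 6.2(3), some landmark lies within distance $u/4$ of the point opposite to $a$. Since $D\ge\rho$, we obtain
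$$k-u/2\le\hat k_D\le k+2\Delta(k/2).$$
Here $u=O(k^{\alpha/4})$. The theorem follows from Proposition 6.4, because $\varepsilon$ in Lemma 6.3 is arbitrary. ∎

## 7 Lower bound on the circle: proof of Theorem 3.3

For the threshold rule, revealing the positions as in Lemma 5.2 gives away too much. We instead reveal just enough to make the set of possible configurations a convex polytope. We then show that the length of the circle still varies inside this polytope.

### 7.1 The posterior polytope

Consider the following random choice of the volume. There are $N$ community vertices, in uniformly random cyclic order. The gaps $g_1,\dots,g_N$ between consecutive vertices, numbered from the vertex with the smallest label, are independent standard exponential variables. Put $L=\sum_lg_l$. Given $L$, these are the spacings of $N$ uniform points on a circle of length $L$. We draw the edges as in $\mathbb P_{N,L}$.

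**Proposition 7.1.** *In this model, if $x_N=o(\sqrt N/M_N)$, then every sequence of estimators satisfies $\mathbb P(|\hat k-L|\le x_N)\to0$.*

*Proof.* **Part A: the polytope.** For distinct $i,j\in V_C$, let $y_{ij}$ be the length of the clockwise arc from $i$ to $j$. It is a sum of consecutive gaps. Let $\tilde g_l$ be the integer power of two with $\tilde g_l\le g_l<2\tilde g_l$. Let $\tilde y_{ij}$ be the sum of the $\tilde g_l$ over the same arc.

Let $\mathcal F$ be generated by $V_C$, the weights, the cyclic order, the numbers $\tilde g_l$, and all indicators $\mathbf 1_{\{y_{ij}\le\ell_{ij}\}}$. Every connection probability is $\mathcal F$-measurable. So, given $\mathcal F$, the observations are independent of $g=(g_l)$.

Call $(i,j)$ *undecided* if $\tilde y_{ij}<\ell_{ij}<2\tilde y_{ij}$. For any other pair, the indicator is already determined by the numbers $\tilde g_l$. Given $\mathcal F$, the vector $g$ therefore has density proportional to $e^{-\sum_lg_l}$ on a bounded polytope. This polytope is cut out by the inequalities $\tilde g_l<g_l<2\tilde g_l$ and by one comparison of $y_{ij}$ with $\ell_{ij}$ for each undecided pair.

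For this polytope, the matrix $H$ of Proposition A.1 is given by
$$v^{\mathsf T}Hv=\sum_l\Big(\frac{v_l^2}{(g_l-\tilde g_l)^2}+\frac{v_l^2}{(2\tilde g_l-g_l)^2}\Big)+\sum_{(i,j)\text{ undecided}}\frac{v[i,j]^2}{(y_{ij}-\ell_{ij})^2},\tag{7.1}$$
where $v[i,j]$ is the sum of the $v_l$ over the arc from $i$ to $j$. Put $R=\mathbf 1^{\mathsf T}H^{-1}\mathbf 1$. Proposition A.1 and the Cauchy–Schwarz inequality give
$$\operatorname{Var}(L\mid\mathcal F)\ge\tfrac14\,\mathbb E[R\mid\mathcal F],\qquad R\ge\frac{(\sum_lv_l)^2}{v^{\mathsf T}Hv}\quad\text{for every }v\ne0.\tag{7.2}$$
In the second inequality, $v$ may depend on $g$ in any way.

**Part B: where to stretch the circle.** Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/M_N$. Call $(i,j)$ *near* if $\ell_{ij}/2<y_{ij}<2\ell_{ij}$. Every undecided pair is near. Call a near pair *tight* if
$$|y_{ij}-\ell_{ij}|<\delta\sqrt{\ell_{ij}},$$
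and *loose* otherwise.

Put $e_l=\min(g_l-\tilde g_l,\,2\tilde g_l-g_l)$. Set $v_l=0$ if gap $l$ lies in the arc of a tight pair, and $v_l=e_l$ otherwise. Then tight pairs contribute nothing to (7.1), and $0\le v[i,j]\le y_{ij}$ for all pairs. Hence
$$\sum_lv_l\ge\sum_le_l-U_1,\qquad v^{\mathsf T}Hv\le2N+U_2,$$
where
$$U_1=\sum_{(i,j)\text{ tight}}y_{ij},\qquad U_2=\sum_{(i,j)\text{ loose}}\frac{y_{ij}^2}{(y_{ij}-\ell_{ij})^2}.$$

W.h.p. $L\in[N/2,2N]$. Given such an $L$ and the weights, $y_{ij}$ is uniform on $(0,L)$, so its density is at most $2/N$. Also, a near pair has $\ell_{ij}\le4N$. Writing $\ell=\ell_{12}$, we obtain
$$\mathbb E[U_1\mid L]\le N^2\,\mathbb E\Big[2\ell\cdot2\delta\sqrt\ell\cdot\frac2N\,\mathbf 1_{\{\ell\le4N\}}\Big]=8\varepsilon N,$$
$$\mathbb E[U_2\mid L]\le N^2\,\mathbb E\Big[4\ell^2\cdot\frac{2}{\delta\sqrt\ell}\cdot\frac2N\,\mathbf 1_{\{\ell\le4N\}}\Big]=\frac{16NM_N^2}{\varepsilon}.$$

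Put $c_0=\mathbb E e_1/3>0$. The $e_l$ are i.i.d., so $\sum_le_l\ge2c_0N$ w.h.p. By Markov's inequality, with probability at least $1-C\varepsilon-o(1)$ we also have $U_1\le c_0N$ and $U_2\le16NM_N^2/\varepsilon^2$. Since $M_N\ge c$, the second inequality in (7.2) gives
$$\mathbb P(R<R_0)\le C\varepsilon+o(1),\qquad\text{where }R_0=c\,\varepsilon^2N/M_N^2.\tag{7.3}$$

**Part C: anti-concentration.** By (7.3) and Markov's inequality, $\mathbb P(R\ge R_0\mid\mathcal F)\ge1/2$ outside an event of probability $C\varepsilon+o(1)$. In that case (7.2) gives $\operatorname{Var}(L\mid\mathcal F)\ge R_0/8$.

We use two standard facts [15, Theorem 5.1 and Lemma 5.5]. Marginals of log-concave densities are log-concave, a result going back to [16]. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. So in the case above, the conditional density of $L$ is at most $\sqrt{8/R_0}$. Since $\hat k$ and $L$ are independent given $\mathcal F$,
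$$\mathbb P(|\hat k-L|\le x_N)\le C\varepsilon+2x_N\sqrt{8/R_0}+o(1)=C\varepsilon+o(1).$$
Finally, let $\varepsilon\to0$. ∎

### 7.2 From volume to size

*Proof of Theorem 3.3.* Suppose that the theorem fails. Then there are $p>0$, a sequence $x_N=o(\sqrt N/M_N)$ and estimators such that, for infinitely many $N$,
$$\mathbb P_k(|\hat k-k|\le x_N)\ge p\qquad\text{for all integers }k\in[N,N+\sqrt N].$$

Fix $\eta\in(0,1)$. Take an integer $k\in[N,N+\eta\sqrt N]$ and a real number $L\in[k,k+\eta]$. Couple $\mathbb P_{k,k}$ and $\mathbb P_{k,L}$ by using the same community, weights, positions on the unit circle, and coin flips. A pair $ij$ can differ in the two graphs only if
$$\ell_{ij}/L<\|x_i-x_j\|\le\ell_{ij}/k .$$
This has probability at most $2\eta\,\mathbb E\ell_{12}/k^2$. Summing over the pairs gives $d_{\rm TV}(Q_{k,k},Q_{k,L})\le C\eta$. Together with Lemma 5.1, this yields
$$d_{\rm TV}(Q_{k,k},Q_{N,L})\le C\eta+o(1).$$

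Choose $\eta$ with $C\eta<p/4$. For large $N$ in our subsequence, every such $L$ then satisfies
$$\mathbb P_{N,L}(|\hat k-L|\le x_N+1)\ge p/2.$$
These values of $L$ form a subset of $[N,N+2\sqrt N]$ of measure at least $\eta^2\sqrt N$. In Proposition 7.1, $L$ has the Gamma distribution with shape $N$, whose density on this interval is at least $c/\sqrt N$. In that model, therefore,
$$\mathbb P(|\hat k-L|\le x_N+1)\ge c\,\eta^2p .$$
Since $\sqrt N/M_N\to\infty$, we have $x_N+1=o(\sqrt N/M_N)$. This contradicts Proposition 7.1. ∎

## A A Cramér–Rao inequality for polytopes

A density that jumps at the boundary of a polytope has infinite Fisher information, so the classical Cramér–Rao bound says nothing about it. The following substitute uses the Hessian of the logarithmic barrier. Its constant depends neither on the dimension nor on the number of inequalities.

**Proposition A.1.** *Let $s_i(x)=\langle a_i,x\rangle+b_i$ be finitely many affine functions on $\mathbb R^N$. Suppose that $K=\{x:s_i(x)>0\text{ for all }i\}$ is nonempty and bounded. Let $X$ have density proportional to $e^{-\langle\omega,x\rangle}$ on $K$, for some $\omega\in\mathbb R^N$, and put*
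$$H(x)=\sum_i\frac{a_ia_i^{\mathsf T}}{s_i(x)^2}.$$
*Then, for every $\xi\in\mathbb R^N$,*
$$\operatorname{Var}\langle\xi,X\rangle\ge\tfrac14\,\mathbb E\big[\xi^{\mathsf T}H(X)^{-1}\xi\big].$$

*Proof.* Let $A(x)$ be the matrix with rows $a_i^{\mathsf T}/s_i(x)$, so that $H=A^{\mathsf T}A$. Since $K$ is bounded, the vectors $a_i$ span $\mathbb R^N$ and $H^{-1}$ is bounded on $K$. In this proof, "bounded" allows dependence on $K$, $\omega$ and $\xi$.

**Part A: integration by parts.** For a smooth vector field $U$ on $K$, put $\mathcal DU=\operatorname{div}U-\langle\omega,U\rangle$. Call $U$ *tame* if $AU$ and $\operatorname{div}U$ are bounded. In that case $U$ and $\mathcal DU$ are bounded too. We claim that
$$\mathbb E[\mathcal DU(X)]=0\qquad\text{for every tame }U.\tag{A.1}$$

Along the flow $\Phi_t$ of $U$, each $\log s_i$ changes at bounded speed. So the flow exists for all times and consists of diffeomorphisms of $K$. A change of variables gives
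$$\mathbb E\exp\Big(\int_0^t\mathcal DU(\Phi_r(X))\,\mathrm dr\Big)=1 .$$
Differentiating at $t=0$, by dominated convergence, proves (A.1).

**Part B: the vector field.** Define
$$U=H^{-1}\xi,\qquad z=AU,\qquad Z=\operatorname{diag}(z),\qquad P=AH^{-1}A^{\mathsf T}.$$
The matrix $P$ is an orthogonal projection. The function $R=\xi^{\mathsf T}H^{-1}\xi=\langle\xi,U\rangle=|z|^2$ is bounded.

Differentiating $HU=\xi$ shows that the Jacobian matrix of $U$ is $J=2H^{-1}A^{\mathsf T}ZA$. Hence
$$\operatorname{div}U=2\operatorname{tr}(PZ),\qquad\operatorname{tr}(J^2)=4\operatorname{tr}\big((PZP)^2\big)\le4\operatorname{tr}(Z^2)=4R.\tag{A.2}$$
In particular, $U$ is tame.

Write $\partial_U$ for the derivative along $U$, and put $W=JU$. Then $\partial_UA=-ZA$, and so
$$AW=2PZz,\qquad\partial_Uz=2PZz-Zz,\qquad\partial_UP=2PZP-ZP-PZ .$$
All three are bounded. Therefore $W$ and $\partial_U\operatorname{div}U$ are bounded, and so is $\partial_U\mathcal DU$. Moreover, the product rule gives
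$$\mathcal DW=\partial_U\mathcal DU+\operatorname{tr}(J^2).$$
It follows that both $W$ and $(\mathcal DU)\,U$ are tame. Applying (A.1) to these two fields, and then (A.2), we get
$$\mathbb E[(\mathcal DU)^2]=-\mathbb E[\partial_U\mathcal DU]=\mathbb E\operatorname{tr}(J^2)\le4\,\mathbb ER .$$

Finally, put $f(x)=\langle\xi,x-\mathbb EX\rangle$. The field $fU$ is tame, and $\mathcal D(fU)=R+f\,\mathcal DU$. By (A.1) and the Cauchy–Schwarz inequality,
$$(\mathbb ER)^2=\big(\mathbb E[f\,\mathcal DU]\big)^2\le\operatorname{Var}\langle\xi,X\rangle\cdot4\,\mathbb ER ,$$
which is the claim. ∎
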